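# A near-linear time algorithm for the strictly convex quadratic transportation problem with few sources

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a feasible transportation problem with $k$ sources, $n$ destinations, arbitrary bounds on the variables and a separable, strictly convex quadratic objective. We solve it exactly by a deterministic algorithm that makes $k^{O(1)}n\log n$ arithmetic operations and comparisons. The earlier data-independent bounds known to us are either exponential in $k$ or at least quadratic in $n$. The case $k=2$ is the continuous quadratic knapsack problem, and breakpoint searching for that problem is our basic step.

**Keywords** Quadratic programming · Separable programming · Transportation problem · Network flows · Breakpoint searching

**Mathematics Subject Classification** 90C20 · 90C08 · 68Q25

## 1 Introduction

Let $K:=\{1:k\}$ and $N:=\{1:n\}$, with $k,n\ge2$. The *continuous quadratic transportation problem* is

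$$
P:\quad \min\ \sum_{j\in N}f_j(x_j)\quad\text{s.t.}\quad \sum_{j\in N}x_j=r,\qquad x_j\in X_j,\ \ j\in N, \tag{1.1}
$$

where $x_j\in\mathbb R^k$ is column $j$ of the array $x=(x_{ij})$, and

$$
f_j(\xi):=\sum_{i\in K}\left(\tfrac12d_{ij}\xi_i^2-a_{ij}\xi_i\right),\qquad X_j:=\{\xi:\mathbf 1^{\rm T}\xi=s_j,\ l_j\le\xi\le u_j\}. \tag{1.2}
$$

The data are real and all $d_{ij}$ are positive. Bounds may be negative, infinite or equal to each other. We suppose that $P$ is feasible and write $x^*$ for its solution.

Problem $P$ covers weighted projection onto a transportation polytope, constrained matrix problems [6], and quadratically regularized optimal transport [2]. It also covers flow problems with strictly convex quadratic costs on multigraphs with $k$ nodes and $n$ arcs: an arc is a column with $s_j=0$ and all but two entries fixed at zero.

For $k=2$, eliminating one row leaves a continuous quadratic knapsack problem, which breakpoint searching solves in $O(n)$ time [4,9]. Cosares and Hochbaum [5] used the knapsack problem to show that $P$ is strongly polynomial for fixed $k$. Megiddo and Tamir [12] obtained linear time for fixed $k$, with a factor at least exponential in $k$. Végh's algorithm for quadratic flows [15] is polynomial in both dimensions, with the bound $O((kn)^4\log(kn))$ for $P$. For linear costs, one can have polynomial dependence on $k$ together with near-linear dependence on $n$ [3,14]. We show that the same is true for quadratic costs.

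**Theorem 1.1** *If $d>0$ and $P$ is feasible, then $x^*$ can be found deterministically in $O(k^{10}n\log n+k^{15}n)$ arithmetic operations and comparisons.*

We count operations on real numbers, as in [9,12], and make no claim about bit lengths. The exponents have not been optimized.

An approximate solution of $P$ shows that some bounds are inactive, and these may be removed. But if the columns have widely different scales, a pass over all $n$ of them may remove only one bound. We therefore replace most columns by a single affine map and treat only a few exactly. The main task is to choose these few, and to bound the error caused by the others without inspecting them. We choose them in *layers* of $O(k^2)$ columns. A layer either certifies that the error from all remaining columns is small, or itself contains a simplification of $P$. Doubling the number of layers then makes the work proportional to the number of simplifications found.

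Section 2 collects basic properties of $P$. Section 3 reduces approximate solution to a sequence of knapsack problems. The simplifications are described in Sect. 4, the layers in Sect. 5, and the error bounds in Sect. 6. The algorithm is stated and analyzed in Sect. 7. Related methods and the origins of our tools are discussed in Sect. 8.

## 2 Basic properties of the problem

We write $\|\cdot\|$ for the largest absolute entry of a vector or array, and $\mathbf 1_S$ for the indicator of $S\subset K$. For a multiplier $t\in\mathbb R^k$, define the *response* of column $j$ and the total response by

$$
x_j(t):=\arg\min\{f_j(\xi)+t^{\rm T}\xi:\xi\in X_j\},\qquad g(t):=\sum_{j\in N}x_j(t). \tag{2.1}
$$

Each $x_j(t)$ solves a knapsack problem and is found in $O(k)$ operations.

An *exchange* $e=(j,p,q)$, with $p\ne q$ in $K$, raises $x_{pj}$ and lowers $x_{qj}$ by the same amount. Its *reverse* is $(j,q,p)$. It is *possible* at $x$ if $x_{pj}<u_{pj}$ and $x_{qj}>l_{qj}$. Its *cost*, *curvature* and *violation* are

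$$
c_e(x):=(d_{pj}x_{pj}-a_{pj})-(d_{qj}x_{qj}-a_{qj}),\qquad \rho_e:=d_{pj}+d_{qj},
$$

$$
v_e(x,t):=\frac{t_q-t_p-c_e(x)}{\rho_e}. \tag{2.2}
$$

These depend on $x$ only through $x_j$. Reversing $e$ changes the signs of $c_e$ and $v_e$. Clearly

$$
|c_e(x)-c_e(x')|\le\rho_e\|x_j-x'_j\|. \tag{2.3}
$$

The Karush–Kuhn–Tucker conditions take the following form.

**Fact 2.1** (a) *A point $\xi\in X_j$ equals $x_j(t)$ iff $v_e(\xi,t)\le0$ for all exchanges $e$ of column $j$ that are possible at $\xi$.*

(b) *We have $x(t)=x^*$ iff $g(t)=r$, and this equation has a solution.*

We fix one solution $t^*$ for use in the analysis.

For $\delta\ge0$, say that $e=(j,p,q)$ *leads from $x$ to $x'$ by more than $\delta$* if $x'_{pj}-x_{pj}>\delta$ and $x_{qj}-x'_{qj}>\delta$. In this case

$$
v_e(x,t)>v_e(x',t)+\delta\quad\text{for all }t. \tag{2.4}
$$

If also $x_j,x_j'\in X_j$, then $e$ is possible at $x$ and its reverse is possible at $x'$.

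The next two lemmas, Fact 2.1(a) and Sect. 3 remain valid when the bounds are changed in any way that keeps each $X_j$ nonempty. They do not require the changed problem to be feasible.

**Lemma 2.2** *Let $x$ and $x'$ have the same column sums, and let $\delta\ge0$. Suppose $v_e(x,t)\le\delta$ and $v_e(x',t')\ge0$ whenever $e$ leads from $x$ to $x'$ by more than $\delta$. Then*

$$
\|x-x'\|\le\Big\|\sum_j(x_j-x_j')\Big\|_1+kn\delta .
$$

*In particular, $\|x(t)-x(t')\|\le\|g(t)-g(t')\|_1$ for all $t,t'$.*

*Proof* View $x'-x$ as a flow on the complete bipartite graph between $K$ and $N$. It is balanced at every node of $N$. Decompose it, without cancellation on any arc, into paths between nodes of $K$ and at most $kn$ simple cycles. The paths have total value at most $\|\sum_j(x_j-x_j')\|_1$. It remains to show that every cycle has value at most $\delta$.

A cycle of larger value consists of exchanges $(j,p,q)$ that lead from $x$ to $x'$ by more than $\delta$. For each of them, (2.4) gives $v_e(x',t)<0\le v_e(x',t')$, and hence

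$$
t_q-t_p<t'_q-t'_p. \tag{2.5}
$$

Summing around the cycle gives $0<0$, a contradiction. The last assertion follows from Fact 2.1(a) with $\delta=0$. □

**Lemma 2.3** *As $\lambda$ grows, $x_{ij}(t+\lambda\mathbf 1_S)$ does not increase if $i\in S$, and does not decrease if $i\notin S$.*

*Proof* Let $t':=t+\lambda\mathbf 1_S$ with $\lambda>0$. If column $j$ changes between $t$ and $t'$, some entry rises and some entry falls. For any rising $p$ and falling $q$, we get (2.5) as above. Thus $q\in S$ and $p\notin S$. □

## 3 Balancing by breakpoint searching

The following procedure reduces the residual $\|g(t)-r\|_1$ to a tolerance $\epsilon>0$. Its rate depends only on $k$.

**Procedure 3.1**

STEP P1. Set $b:=g(t)-r$. If $\|b\|_1\le\epsilon$, return $t$.

STEP P2. Sort the entries of $b$. Let $\omega$ be the widest gap between consecutive entries, and let $S$ index the entries above this gap.

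STEP P3. Find $\lambda>0$ with $\mathbf 1_S^{\rm T}g(t+\lambda\mathbf 1_S)=\mathbf 1_S^{\rm T}g(t)-\omega/4$. If there is none, report failure.

STEP P4. Set $t:=t+\lambda\mathbf 1_S$ and go to Step P1.

**Lemma 3.2** (a) *From an initial residual $\eta$, the procedure ends within $O(k^3\log(k+k\eta/\epsilon))$ iterations.*

(b) *It does not fail if $\|g(t^\circ)-r\|_1\le\epsilon/(4k^2)$ for some $t^\circ$.*

(c) *If all but $m$ columns have affine responses whose sum is given, an iteration takes $O(mk\log k+k^2)$ operations.*

*Proof* Since $\mathbf 1^{\rm T}b=0$, we have $\omega\ge\|b\|/k$.

(a) By Lemma 2.3, an iteration lowers the entries of $b$ in $S$ by nonnegative amounts with sum $\omega/4$, and raises the others by nonnegative amounts with the same sum. Hence $\|b\|_2^2$ decreases by at least

$$
2\omega\cdot\frac\omega4-2\Big(\frac\omega4\Big)^2=\frac38\omega^2\ge\frac{3}{8k^3}\|b\|_2^2 .
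$$

(b) Let $\phi(\lambda):=\mathbf 1_S^{\rm T}[g(t+\lambda\mathbf 1_S)-r]$. Either all entries of $b$ in $S$ are at least $\omega/2$, or all the others are at most $-\omega/2$. In both cases $\phi(0)\ge\omega/2$. So the value sought at Step P3 satisfies

$$
\phi(0)-\omega/4\ge\omega/4>\epsilon/(4k^2).
$$

Compare $x(t+\lambda\mathbf 1_S)$ with $x(t^\circ)$ in (2.1). Since each $f_j(\xi)+t^{\rm T}\xi$ is bounded below, we get $\phi(\lambda)\le\|g(t^\circ)-r\|_1+O(1/\lambda)$ as $\lambda\to\infty$. By continuity, $\phi$ takes the value sought.

(c) Let $\psi_j(\theta)$ be the minimum of $f_j(\xi)+t^{\rm T}\xi$ over $\xi\in X_j$ with $\mathbf 1_S^{\rm T}\xi=\theta$. It is the sum of the optimal values of two knapsack problems, on $S$ and on $K\setminus S$, with right-hand sides $\theta$ and $s_j-\theta$. Thus $\psi_j$ is strictly convex and piecewise quadratic, and its $O(k)$ pieces are found by sorting the breakpoints of these problems.

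Now $\mathbf 1_S^{\rm T}x_j(t+\lambda\mathbf 1_S)$ minimizes $\psi_j(\theta)+\lambda\theta$. It is therefore a continuous, nonincreasing, piecewise linear function of $\lambda$ with $O(k)$ pieces, computable in $O(k\log k)$ operations. Up to a constant, such a function is a sum of clipped linear functions, one for each nonconstant piece. So Step P3 is the dual equation of a knapsack problem with $O(mk+1)$ variables, and breakpoint searching solves it in linear time [9, Sect. 3]. The affine part costs $O(k^2)$. □

## 4 Reductions and frozen columns

From now on $l$, $u$ and $X_j$ refer to the *current* bounds, which the algorithm relaxes. An entry is *free* if both its bounds are infinite. An exchange $(j,p,q)$ is *open* if $u_{pj}=\infty$ and $l_{qj}=-\infty$. An open exchange is possible everywhere.

We use two kinds of *reductions*.

- **(R1)** Replace by $\pm\infty$ a finite bound that is inactive at $x^*$.
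- **(R2)** If $e=(j,p,q)$ and $e'=(j',p,q)$ are open and $c_e(x^*)>c_{e'}(x^*)$, mark $e$ as *discarded*.

An exchange is *live* if it is open and not discarded.

**Remark 4.1** (a) Reduction (R1) does not change the set of exchanges possible at $x^*$. By Fact 2.1, the pair $(x^*,t^*)$ remains optimal.

(b) Reduction (R2) does not change $P$. Since $c_{e'}(x^*)\ge t_q^*-t_p^*$, every discarded exchange has $v_e(x^*,t^*)<0$.

(c) At most $2kn+k(k-1)n\le2k^2n$ reductions can be made.

For $\xi\in\mathbb R^k$, let $\beta_j(\xi)$ be the largest distance between an entry $\xi_i$ and one of its finite bounds $l_{ij}$, $u_{ij}$. Set $\beta_j:=0$ if the column has no finite bounds.

To *freeze* column $j$, choose $z_j\in X_j$ as follows. Put each nonfree entry at one of its finite bounds. If there are free entries, use them to make the sum equal to $s_j$. If there are none, move entries one at a time toward their other bounds until the sum is $s_j$; at most one entry is then not at a bound. Set

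$$
Y_j:=\{\xi\in X_j:\xi_i=z_{ij}\text{ for all nonfree }i\},\qquad \sigma_j:=\beta_j(z_j).
$$

Let $y_j(t)$ be the response with $Y_j$ in place of $X_j$. It is affine. Indeed, if $F$ indexes the free entries, then

$$
y_{pj}(t)=y_{pj}(0)-\sum_{q\ne p}w^j_{pq}(t_p-t_q), \tag{4.1}
$$

where $w^j_{pq}:=\big(d_{pj}d_{qj}\sum_{i\in F}1/d_{ij}\big)^{-1}$ for $p,q\in F$, and $w^j_{pq}:=0$ otherwise.

**Lemma 4.2** (a) *Suppose $\xi\in X_j$ and $v_e(\xi,t)\le0$ for all open exchanges of column $j$. Then $\|\xi-y_j(t)\|\le(k-1)\beta_j(\xi)$ and $\sigma_j\le k\beta_j(\xi)$.*

(b) *Suppose $\delta\ge\sigma_j$, and $e$ leads from a point of $Y_j$ to $x_j^*$ by more than $\delta$. Then $e$ is live and $v_e(x^*,t^*)\ge0$.*

*Proof* (a) In an entry where $z_j$ is at a bound, $\xi$ and $y_j(t)$ differ by at most $\beta_j(\xi)$. If there is no free entry, the first estimate follows because both columns have sum $s_j$.

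Otherwise all nonfree entries of $z_j$ are at bounds. Exchanges between free entries are open in both directions, so their violations vanish at both $\xi$ and $y_j(t)$. Thus $d_{ij}(\xi_i-y_{ij}(t))$ is the same for all $i\in F$. The differences in the free entries therefore have a common sign, and their sum is at most $(k-1)\beta_j(\xi)$ in absolute value.

The second estimate follows from the first, since $\sigma_j=\beta_j(y_j(t))$.

(b) Let $e=(j,p,q)$. A finite $u_{pj}$ would give $x^*_{pj}-z_{pj}\le\sigma_j$, and a finite $l_{qj}$ would give $z_{qj}-x^*_{qj}\le\sigma_j$. So $e$ is open. Its reverse is possible at $x^*$, whence $v_e(x^*,t^*)\ge0$. By Remark 4.1(b), it is not discarded. □

## 5 The pool and its layers

The columns treated as frozen form the *pool* $Q\subset N$. We maintain the affine map $\sum_{j\in Q}y_j(t)$ and a heap of the numbers $\sigma_j$, $j\in Q$.

For each ordered pair $(p,q)$, we also keep the live exchanges $(j,p,q)$ with $j\in Q$ in a balanced search tree. They form a *list* in order of nondecreasing curvature. If $e'$ immediately follows $e$ in a list, we call $(e,e')$ a *link* and set

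$$
h_{ee'}(t):=\frac{c_e(y(t))-c_{e'}(y(t))}{\rho_{e'}}.
$$

This affine function is stored as a vector in $\mathbb R^{k+1}$. Links are useful because of the identity

$$
v_{e'}(y(t),t)=\frac{\rho_e}{\rho_{e'}}\,v_e(y(t),t)+h_{ee'}(t),\qquad 0<\frac{\rho_e}{\rho_{e'}}\le1. \tag{5.1}
$$

Next we select a few links that control all the others. Given at most $2k+2$ row vectors in $\mathbb R^{k+1}$, apply Gaussian elimination with partial pivoting, skipping zero columns, and keep the original rows that served as pivots. There are at most $k+1$ of them. All multipliers are at most $1$ in absolute value. By induction, the $i$th reduced pivot row is a combination of the kept rows with coefficients of absolute sum at most $2^{i-1}$. Hence every input row is such a combination with absolute sum at most $2^{k+1}$.

Take a fixed binary tree of height $H:=\lceil\log_2(k^2n)\rceil$ with a leaf for each exchange. The leaf of $e'$ holds the link $(e,e')$, if there is one. Each inner node holds the links selected as above from those of its two children. Then for every link $h$ and every $t$,

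$$
|h(t)|\le2^{(k+1)H}\max\{|h'(t)|:h'\text{ is held at the root}\}, \tag{5.2}
$$

where an empty maximum is zero.

Inserting or deleting a column changes $O(k^2)$ leaves, and recomputing a node costs $O(k^3)$. So all pool data are updated in $O(k^5H)$ operations per column.

The *witnesses* of a nonempty pool are:

- one column with the largest $\sigma_j$;
- the first exchange of each nonempty list;
- the links held at the root.

The columns involved in these witnesses form a *layer* $\Lambda$. It has at most $1+k(k-1)+2(k+1)\le3k^2$ columns. To *take a layer* means to record the witnesses and delete these columns from the pool.

We associate two functions with $\Lambda$:

$$
\mu_\Lambda(t):=\max\big\{\sigma_j,\ v_e(y(t),t),\ |h_{ee'}(t)|\big\},
$$

$$
\gamma_\Lambda(x):=\max\Big\{\beta_j(x_j),\ \frac{|c_e(x)-c_{e'}(x)|}{2\rho_{e'}}\Big\}.
$$

The first maximum is over the witness column, exchanges and links. The second is over all $j\in\Lambda$ and the witness links. Let

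$$
\kappa:=n\,2^{(k+1)H}.
$$

**Lemma 5.1** (a) *Let $j$ be in the pool just before $\Lambda$ is taken, and let $e$ be a live exchange of column $j$. Then $\sigma_j\le\kappa\mu_\Lambda(t)$ and $v_e(y(t),t)\le\kappa\mu_\Lambda(t)$ for all $t$.*

(b) *Suppose that for each $j\in\Lambda$ we have $x_j\in X_j$ and $v_e(x,t)\le0$ for all its open exchanges. Then $\mu_\Lambda(t)\le2k\gamma_\Lambda(x)$.*

(c) *We have $|\gamma_\Lambda(x)-\gamma_\Lambda(x')|\le\|x-x'\|$. If $\|x-x^*\|\le\delta<\gamma_\Lambda(x)$, then $x$ identifies a reduction in a column of $\Lambda$.*

*Proof* (a) The claim for $\sigma_j$ is immediate. A list has at most $n$ members, and its first member has violation at most $\mu_\Lambda(t)$. By (5.1) and (5.2), the positive part of the violation grows by at most $2^{(k+1)H}\mu_\Lambda(t)$ from each member to the next.

(b) Put $\gamma:=\gamma_\Lambda(x)$. Lemma 4.2(a) gives $\sigma_j\le k\gamma$ and $\|x_j-y_j(t)\|\le(k-1)\gamma$ for $j\in\Lambda$. By (2.3), a witness exchange has $v_e(y(t),t)\le(k-1)\gamma$, and a witness link has $|h_{ee'}(t)|\le2\gamma+2(k-1)\gamma$.

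(c) Distances to bounds are 1-Lipschitz in $x$. So are the quotients $(c_e(x)-c_{e'}(x))/(2\rho_{e'})$, by (2.3) and $\rho_e\le\rho_{e'}$. If a distance exceeds $\delta$, that bound is inactive at $x^*$ and (R1) applies. If a quotient exceeds $\delta$ in absolute value, it has the same sign at $x^*$, and (R2) applies to the more expensive exchange of the link. □

## 6 Models and their errors

Suppose that at least one layer has been taken, starting from $Q=N$, with no reductions in between. A *model* is obtained from $P$ as follows.

- For $j\in Q$, replace $X_j$ by $Y_j$.
- For $j\notin Q$, either keep $X_j$ or intersect it with an *artificial box* containing $x_j^*$.

A model need not be feasible. Denote its response by $\hat x(t)$ and its residual by $\eta(t):=\|\sum_j\hat x_j(t)-r\|_1$. With minima over the layers taken, let

$$
\gamma^*:=\min_\Lambda\gamma_\Lambda(x^*),\qquad
\mu(t):=\begin{cases}\min_\Lambda\mu_\Lambda(t)&\text{if }Q\ne\emptyset,\\0&\text{if }Q=\emptyset,\end{cases}
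$$

$$
\Delta(t):=\eta(t)+kn\kappa\mu(t),\qquad M:=10k^5n^2\kappa^2 .
$$

The number $\gamma^*$ is unknown to the algorithm, whereas $\Delta(t)$ is computable without visiting the pool columns. The next two lemmas show that $\Delta(t)$ bounds the error, and that it is small when $\eta(t)$ and $\gamma^*$ are small.

**Lemma 6.1** *For all $t$, we have $\|\hat x(t)-x^*\|\le\Delta(t)$.*

*Proof* Let $\delta:=\kappa\mu(t)$, and let $e=(j,p,q)$ lead from $\hat x(t)$ to $x^*$ by more than $\delta$. Since $\hat x_j(t)\in X_j$, the reverse of $e$ is possible at $x^*$, so $v_e(x^*,t^*)\ge0$.

If $j\notin Q$, the column set of the model contains $x_j^*$. Thus $e$ is possible at $\hat x(t)$ in the model, and $v_e(\hat x(t),t)\le0$.

If $j\in Q$, then $\sigma_j\le\delta$ by Lemma 5.1(a), so $e$ is live by Lemma 4.2(b). Lemma 5.1(a) then gives $v_e(\hat x(t),t)\le\delta$.

The conclusion follows from Lemma 2.2. □

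**Lemma 6.2** (a) *We have $\eta(t^*)\le2k^3n\kappa\gamma^*$, and $\eta(t^*)=0$ if $Q=\emptyset$.*

(b) *For all $t$, we have $\|\hat x(t)-x^*\|\le\eta(t)+4k^3n\kappa\gamma^*$.*

(c) *If no artificial bound is active at $\hat x(t)$, then $\Delta(t)\le M(\eta(t)+\gamma^*)$.*

*Proof* Let $\Lambda$ attain $\gamma^*$, and put $\delta:=2k\kappa\gamma^*$. We first show that

$$
\|\hat x(t^*)-x^*\|\le k\delta. \tag{6.1}
$$

For $j\notin Q$ we have $\hat x_j(t^*)=x_j^*$. Let $j\in Q$. Lemma 5.1(b) at $(x^*,t^*)$ gives $\kappa\mu_\Lambda(t^*)\le\delta$. So by Lemma 5.1(a), $\sigma_j\le\delta$ and $v_e(y(t^*),t^*)\le\delta$ for all live exchanges of column $j$.

Suppose $\|x_j^*-y_j(t^*)\|>k\delta$. This difference has zero sum, so some exchange $e$ leads from $y_j(t^*)$ to $x_j^*$ by more than $\delta$. By Lemma 4.2(b), $e$ is live and $v_e(x^*,t^*)\ge0$. Then (2.4) gives $v_e(y(t^*),t^*)>\delta$, a contradiction. This proves (6.1), and (a) follows by summation.

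Lemma 2.2, applied to the model, gives $\|\hat x(t)-\hat x(t^*)\|\le\eta(t)+\eta(t^*)$. Together with (a) and (6.1), this yields (b).

Under the assumption of (c), the open exchanges of the columns in $\Lambda$ are possible at $\hat x(t)$ in the model. By Lemma 5.1(b,c) and part (b),

$$
\mu(t)\le2k\big(\gamma^*+\|\hat x(t)-x^*\|\big)\le2k\big(\eta(t)+5k^3n\kappa\gamma^*\big).
$$

Substituting this in $\Delta(t)$ gives (c). □

Procedure 3.1 converges only linearly, so it needs a starting point on the scale of $\gamma^*$. To find one, we apply the following theorem of Végh [15] to a network whose size depends only on $k$: *a feasible minimum-cost flow problem with $m$ arcs, bounds on the arcs and separable convex quadratic costs can be solved exactly by a deterministic algorithm in $O(m^4\log m)$ arithmetic operations and comparisons.*

**Lemma 6.3** *For the model with one layer and no artificial boxes, a point $t$ with $\Delta(t)\le M^2\gamma^*$ can be found in $O(k^{12}\log k)$ operations.*

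*Proof* Let $\sigma:=\max_{j\in N}\sigma_j$. This maximum is attained in the layer, so $\sigma\le k\gamma^*$ by Lemma 4.2(a) at $(x^*,t^*)$.

For each pair $p<q$, add to the model an *auxiliary* column with sum zero and any cost of the form (1.2). Its entries $p$ and $q$ lie in $[-n\sigma,n\sigma]$, and its other entries are zero.

The augmented model is feasible. To see this, start from $x^*$ and replace $x_j^*$ by $z_j$ for all $j\in Q$. Decompose each $x_j^*-z_j$ into exchanges without cancellation, using each ordered pair at most once. We restore the row sums by performing these exchanges elsewhere.

- An exchange $(j,p,q)$ of amount greater than $\sigma$ is live by Lemma 4.2(b). So the list for $(p,q)$ was nonempty when the layer was taken. Its first exchange lies in the layer and is open, and it can carry any amount.
- The remaining exchanges have total amount at most $n\sigma$ for each ordered pair. The auxiliary columns carry them.

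By Fact 2.1(b), the total response of the augmented model equals $r$ for some $t$.

By (4.1), the pool has the same total response, up to a constant vector, as one column for each pair $p<q$ with $w_{pq}:=\sum_{j\in Q}w^j_{pq}>0$. This column has sum zero, free entries $p,q$ with $d=1/(2w_{pq})$ and $a=0$, and its other entries fixed at zero. Make this replacement and subtract the constant vector from $r$.

We obtain a feasible problem (1.1) with $O(k^2)$ columns and $O(k^3)$ variables. Solve it by Végh's algorithm. Recover $t$ from the difference inequalities of Fact 2.1(a) by a shortest path computation.

Omitting the auxiliary columns leaves $\eta(t)\le k^2n\sigma\le k^3n\gamma^*$. By Lemma 6.2(c), $\Delta(t)\le M(k^3n+1)\gamma^*\le M^2\gamma^*$. □

## 7 The algorithm

The algorithm keeps a multiplier $t$, an array $x$ and a bound $\delta$ on $\|x-x^*\|$. For $j\in Q$, the column $x_j=y_j(t)$ is implicit. It is computed only when $j$ leaves the pool or the algorithm stops.

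**Algorithm 7.1**

STEP 0 (*Initiation*). Freeze all columns and build the pool $Q:=N$.

STEP 1 (*Starting point*). Take one layer and find $t$ by Lemma 6.3. Set $x:=\hat x(t)$ and $\delta:=\Delta(t)$. If $\delta=0$, stop and return $x$.

STEP 2 (*Doubling*). If $L$ layers are out of the pool, take $L$ more, or fewer if the pool becomes empty. Set $\nu:=0$.

STEP 3 (*Trial*). Form the model with artificial boxes $\{\xi:\|\xi-x_j\|\le2\delta\}$ for $j\notin Q$. Apply Procedure 3.1 to it, starting from a copy of $t$, with $\epsilon:=\delta/(8M^3)$. If the procedure fails, or returns $t'$ with $\Delta(t')>\delta/(4M^2)$, go to Step 2.

STEP 4 (*Acceptance*). Set $t:=t'$, $x:=\hat x(t')$, $\delta:=\delta/(4M^2)$ and $\nu:=\nu+1$. If $\nu<2$, go to Step 3.

STEP 5 (*Reduction*). In each layer with $\gamma_\Lambda(x)>\delta$, make a reduction by Lemma 5.1(c). Freeze the columns outside $Q$ again, return them to the pool, and go to Step 1.

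**Remark 7.2** (a) After Step 1 we always have $\|x-x^*\|\le\delta$. This follows by induction from Lemma 6.1, since the inequality ensures that the boxes of Step 3 contain $x^*$. Hence all reductions are valid, and the array returned is $x^*$.

(b) At the start of a trial, the response of the new model agrees with $x$ on the pool and is within $2\delta$ of $x$ elsewhere. Its residual is therefore at most $3kn\delta$. Since $\log M=O(k\log(kn))$, Lemma 3.2(a) shows that a trial makes $O(k^4\log(kn))$ iterations.

A *round* is one passage from Step 1 through Step 5.

**Lemma 7.3** *Unless the algorithm stops at Step 1, it completes the round, and at least half of the layers of that round yield a reduction.*

*Proof* We claim that a trial is accepted if $Q=\emptyset$ or $\gamma^*\le\delta/(8M^4)=\epsilon/M$.

In both cases, Lemma 6.2(a) gives $\eta(t^*)\le\epsilon/(4k^2)$. By Lemma 3.2, the procedure returns $t'$ with $\eta(t')\le\epsilon$. If $Q=\emptyset$, then $\Delta(t')\le\epsilon$ and the trial is accepted. Otherwise Lemma 6.2(b) gives $\|\hat x(t')-x^*\|\le2\epsilon<\delta$, so no artificial bound is active. By Lemma 6.2(c),

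$$
\Delta(t')\le2M\epsilon=\delta/(4M^2).
$$

This proves the claim.

A rejected trial thus has $Q\ne\emptyset$, and the following Step 2 shrinks the pool. Hence the round ends. Moreover, on every entry to Step 2 we have

$$
\gamma^*>\delta/(8M^4). \tag{7.1}
$$

After a rejected trial this follows from the claim. After Step 1 it follows from $0<\delta\le M^2\gamma^*$.

Consider the last entry to Step 2, with $L$ layers out of the pool. The round ends with at most $2L$ layers. Two acceptances follow, and they divide $\delta$ by $16M^4$. By (7.1), each of the first $L$ layers has $\gamma_\Lambda(x^*)>2\delta$ at Step 5. Lemma 5.1(c) gives $\gamma_\Lambda(x)>\delta$, so the layer yields a reduction. These reductions are distinct because the layers are disjoint. □

*Proof of Theorem 1.1* By Lemma 7.3 and Remark 4.1(c), there are at most $2k^2n$ rounds, with at most $4k^2n$ layers in total. So the algorithm stops, and it returns $x^*$ by Remark 7.2(a).

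Consider a round with $L$ layers. Taking and returning their $O(k^2L)$ columns costs $O(k^7L\log(kn))$.

A trial with $L'$ layers has $O(k^2L')$ columns outside the pool. By Lemma 3.2(c) and Remark 7.2(b), it costs $O(k^7L'\log k\log(kn))$. This also covers the evaluation of $\Delta$ and of the functions $\gamma_\Lambda$. At most two trials follow each execution of Step 2, so their numbers $L'$ sum to $O(L)$.

Steps 2–5 and all pool updates, including Step 0, therefore take $O(k^9n\log k\log(kn))$ operations in total. The $O(k^2n)$ applications of Lemma 6.3 take $O(k^{14}n\log k)$. The sum is $O(k^{10}n\log n+k^{15}n)$. □

## 8 Relations with other methods

### 8.1 Methods for a fixed number of sources

The method of Cosares and Hochbaum [5] has a bound whose exponent of $n$ grows with $k$; see [9, Sect. 9.3] for a correction to its knapsack routine. Megiddo and Tamir [12] locate the optimal multiplier by multidimensional search. Each query in that search is answered by solving a problem of lower dimension, which causes the exponential factor. Algorithm 7.1 has no recursion on the dimension.

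For fixed $k$, the method of [12] remains faster by a factor $\log n$. We have not obtained the bound $k^{O(1)}n$. Our logarithm enters through both the ordered pool and the accuracy $M$.

### 8.2 Methods for general networks and linear costs

Removing constraints on the evidence of an approximate solution goes back to Tardos [13]. Végh [15] developed this approach for convex flows, and Cui, Li and Miao [7] recently extended Tardos's theorem to separable convex quadratic programs. Reduction (R1) and Lemma 2.2 belong to this line of work. Our contribution is to find reductions at an amortized cost of $k^{O(1)}\log n$ each, with no pass over the whole network.

The near-linear methods of Tokuyama and Nakano [14] and Brenner [3] use the fact that linear exchange costs are constants, which can be kept in priority queues. In $P$, a change of $t$ can change the exchange costs of all columns, each by a different affine function. The links and Lemma 5.1 overcome this difficulty. Our proof needs $d>0$ and does not cover mixtures of linear and quadratic costs.

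The recent strongly polynomial bound for linear programming in [16] is linear in the number of variables and polynomial in the number of constraints. It does not give Theorem 1.1, since $P$ has a quadratic objective and $n+k$ equations.

### 8.3 Origins of the tools

The widest-gap step of Procedure 3.1 is adapted from the matrix scaling method of Linial, Samorodnitsky and Wigderson [10]. Choosing its length by the total amount transferred follows Dadush and Ramachandran [8]. Discarding one member of a pair is the pruning idea of Megiddo [11]. The links at the root of our tree form an approximate barycentric spanner in the sense of Awerbuch and Kleinberg [1]. Maintaining the total response of the pool is a multidimensional version of the incremental and decremental updates in [9, Sects. 4 and 5].
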